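# Linear Arrangements Do Not Determine the Size of Probabilistic OBDD's

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forster, Krause, Lokam, Mubarakzjanov, Schmitt, and Simon bounded the size of probabilistic OBDD's with unbounded error from below by the minimal dimension (sign-rank) of a communication matrix. We ask whether this has a converse: must a function have a small probabilistic OBDD if its minimal dimension is small under *every* partition of the variables? We construct a polynomial-time computable function that has dimension at most 3 and margin at least 1/3 under every partition, but requires size $2^{\Omega(n)}$ in every variable order. The lower bound extends to oblivious programs of linear length and to depth-2 threshold circuits with small bottom weights. The dimension can be kept at 3 even for partitions into any fixed number of parts. We also determine the worst possible gap. For $6n\le D\le 2^{n/2}$, the largest size required by a function of dimension at most $D$ under every partition is $\sqrt D\cdot 2^{n/4}$, up to factors polynomial in $n$.

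## 1 Introduction

Lower bounds for programs that read their input in a fixed order are usually proved by cutting the program in two and studying the resulting communication matrix. Often nothing is lost in this step. The width of an optimal OBDD at a cut is the number of distinct rows of the matrix [22], and the width of an optimal program with linear transitions is its rank [13]. For probabilistic OBDD's with unbounded error (POBDD's), the corresponding quantity is the *minimal dimension* of a linear arrangement, that is, the least rank of a real matrix with the prescribed signs. Forster et al. [8] used it to prove exponential lower bounds for POBDD's and for depth-2 threshold circuits.

The problem we study is whether this method is also complete. By the argument of [8], a small POBDD gives a low-dimensional arrangement at each of its cuts. Suppose, conversely, that such arrangements exist, and not only at the cuts of one order but for all partitions of the variables. Can they be replaced by a single small program, in an order of our choice?

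Some earlier work bears on this problem. Paturi and Simon [15] showed that minimal dimension characterizes unbounded-error communication. Forster [7] proved the first strong bounds on it for explicit matrices. The later bounds for threshold circuits with small bottom weights by Razborov and Sherstov [16] and by Chattopadhyay and Mande [4] again exhibit a partition of large dimension.

The limits of partition arguments have been studied for bounded error. Draisma, Kushilevitz, and Weinreb [6] showed, by counting Latin squares, that a three-party function can be hard although it becomes easy when any two parties are merged. Explicit three-party lower bounds of this kind come from deciding $xyz=1$ in a group; see Gowers and Viola [11]. These results concern a fixed division of the input. They do not control partitions that split the input of one party, or orders that interleave the parties. Woodruff and Yang [23], addressing a problem of Ishai and Kushilevitz, separated worst-partition communication from streaming space. Their constant-versus-linear separation is for a promise problem.

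In this paper, we first extend the generalized Forster bound of [8] to arrays with any number of arguments. We apply it to a function that tests whether $K$ points lie on a line, at positions dictated by the slope of that line.

Next, we show that the indicator function of a cover-free family has dimension at most 3 under every partition. For two parties it is always an instance of equality.

Our main result, Theorem 9, combines the two. We construct a cover-free family that contains a copy of the collinearity function inside *any* $K$ disjoint large sets of variables. Its indicator is a total, polynomial-time computable function. It has constant communication complexity under every partition, with unbounded error as well as with bounded error and public coins. Yet it requires exponential size on POBDD's in every order, and on the threshold circuits of [8]. To our knowledge, these are the first explicit superpolynomial lower bounds for either model that provably cannot be obtained from the minimal dimension of a communication matrix.

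Finally, we determine how much arrangements do imply. Polynomial dimension under all partitions into $r$ parts guarantees size about $2^{n/(2r)}$, and this is optimal for every fixed $r$. We also show that the number 3 in the main result cannot be lowered. The hard functions in this last part are obtained by counting and are not explicit.

## 2 Definitions and Notations

We identify subsets of $[n]=\{1,\dots,n\}$ with vectors in $\{0,1\}^n$. The *indicator* of a set is $+1$ on the set and $-1$ elsewhere, whereas $\mathbf 1[\cdot]$ takes the values 1 and 0. Expectations refer to uniform distributions.

**Arrangements, Minimal Dimension, and Margin** Let $F:X_1\times\dots\times X_K\to\mathbb R$. A *$j$-fiber* of $F$ is a function of $x_j$ obtained by fixing the other arguments. We write $\mathrm{rank}_j(F)$ for the dimension of the span of the $j$-fibers. Note that $F$ lies in the tensor product of these $K$ spans. For an array $M$ without zero entries, the *minimal dimension* is
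$$d(M):=\min\{\max_j \mathrm{rank}_j(F):\ \mathrm{sign}\,F=\mathrm{sign}\,M\}.$$
Equivalently, it is the least $k$ such that the signs of $M$ are those of a $K$-linear form evaluated at vectors $u_j(x_j)\in\mathbb R^k$. For $K=2$ this is the notion of [8]. Passing to a subarray does not increase $d$.

The *maximal margin* $\mu(M)$ of a matrix is the largest $\mu$ for which there are unit vectors, of any dimension, with $\mathrm{sign}(M_{x,y})\langle u_x,v_y\rangle\ge\mu$ for all $x,y$.

We use two norms, where $L_2$ denotes Euclidean length:
$$\|M\|:=\max_{L_2(g_j)=1}\sum_x M(x)\prod_j g_j(x_j),\qquad \mathrm{disc}(M):=\max_{g_j:X_j\to[-1,1]}\mathbb E_x\, M(x)\prod_j g_j(x_j).$$

**Partitions of the Variables** A partition of the variables of $f:\{0,1\}^n\to\{-1,+1\}$ into $r$ possibly empty parts turns $f$ into an array with $r$ arguments. Let $d_r(f)$ be the largest minimal dimension of these arrays, so that $d_2(f)\le d_3(f)\le\cdots$. Let $\mu_2(f)$ be the smallest maximal margin over all partitions into two parts. For disjoint $A_1,\dots,A_K\subseteq[n]$, we write $f[A_1,\dots,A_K]$ for the array whose $j$-th argument is an assignment to $A_j$, with all remaining variables set to 0.

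**Probabilistic Programs** An *oblivious program* of length $\ell$ has layers $V_0,\dots,V_\ell$. The first consists of the source, and the last consists of two sinks labeled $\pm1$. Each layer but the last is labeled by a variable. The value of this variable selects one of two stochastic matrices, with arbitrary real entries, for the transition to the next layer. The program *computes* $f$ if every input $z$ reaches the sink $f(z)$ with probability greater than $1/2$. Its *width* is $\max|V_i|$ and its *size* is $\sum|V_i|$.

In a *$k$-POBDD* the labels form a permutation of the variables repeated $k$ times. A POBDD is a 1-POBDD, and $\mathrm{size}(f)$ is the least size of a POBDD for $f$, over all orders.

## 3 Bounds on the Minimal Dimension

Subsection 3.1 recalls the tools that we take from earlier work. Subsection 3.2 treats arrays with more than two arguments.

### 3.1 Known Bounds

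**Theorem 1 (Forster et al. [8]).** *Every matrix $M\in\mathbb R^{X\times Y}$ without zero entries satisfies $d(M)\ge\sqrt{|X||Y|}\cdot\min|M_{x,y}|/\|M\|$.*

The proof rests on the following normalization.

**Lemma 2 (Forster [7]).** *Let $u(x)\in\mathbb R^k$, $x\in X$, be at least $k$ vectors, any $k$ of which are linearly independent. Then there is an invertible matrix $B$ such that the unit vectors $\tilde u(x)=Bu(x)/L_2(Bu(x))$ satisfy $\mathbb E_x\,\tilde u(x)\tilde u(x)^\top=I/k$.*

In Section 7 we also need the counting method of Alon, Frankl, and Rödl [1].

**Lemma 3.** *Among any $2^N$ Boolean functions of $n$ variables there is one with $\mathrm{size}(f)=\Omega(\sqrt{N/n})$.*

*Proof.* Fix the order and the layer sizes of a POBDD of size at most $\sigma$, where $\sigma\ge n$. There are at most $n!\,\sigma^n$ choices. The function computed is the sign pattern of $2^n$ polynomials of degree at most $n$ in $v\le2\sigma^2$ transition probabilities. By Warren's theorem [21] there are at most $(4en2^n/v)^v$ patterns without zeros if $v\le 2^n$. Otherwise there are trivially at most $2^v$. Hence these programs compute $2^{O(n\sigma^2)}$ functions. □

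### 3.2 A Lower Bound for Many Arguments

**Theorem 4.** *Let $M:X_1\times\dots\times X_K\to\mathbb R$ have no zero entries. Then*
$$d(M)^{K-1}\ge\frac{\sqrt{|X_1|\cdots|X_K|}}{\|M\|}\min_x|M(x)|\qquad\text{and}\qquad d(M)^{2(K-1)}\ge\frac{\min_x|M(x)|}{\mathrm{disc}(M)}.$$

For $K=2$ the first inequality is Theorem 1.

*Proof.* Let $F$ attain $d(M)$. Put $k_j=\mathrm{rank}_j(F)\le|X_j|$ and $P=k_1\cdots k_{K-1}\le d(M)^{K-1}$. Choosing bases for the spans of the fibers, we can write
$$F(x)=\langle u_1(x_1)\otimes\dots\otimes u_{K-1}(x_{K-1}),\,v(x_K)\rangle \tag{1}$$
with $u_j(x_j)\in\mathbb R^{k_j}$ and $v(x_K)\in\mathbb R^P$.

Perturb each family $u_j$ slightly so that Lemma 2 applies to it. Apply the resulting matrices, compensate for them in $v$, and scale all vectors to length 1. These steps change $F$ but not its signs. Now $|F|\le1$. Since the $x_j$ are independent, the tensor product in (1) has second moment matrix $I/P$, and so $\mathbb EF^2=1/P$. Therefore
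$$\mathbb E\,MF\ \ge\ \min|M|\cdot\mathbb E|F|\ \ge\ \min|M|/P. \tag{2}$$

Expanding (1) in coordinates writes $F$ as a sum of $P$ products of functions with values in $[-1,1]$. Thus $\mathbb E\,MF\le P\cdot\mathrm{disc}(M)$, which with (2) gives the second inequality.

In each of these products the $j$-th factor, for $j<K$, has Euclidean length $\sqrt{|X_j|/k_j}$. The lengths of the $P$ last factors sum to at most $\sqrt{P|X_K|}$ by Cauchy–Schwarz. Thus $\sum_xM(x)F(x)\le\|M\|\sqrt{|X_1|\cdots|X_K|}$, which with (2) gives the first inequality. □

**Example 5.** Let $G$ be a nontrivial finite group whose nontrivial irreducible representations have dimension at least $\Delta$. Put $M(x,y,z)=|G|\cdot\mathbf 1[xyz=1]-1$. The mixing inequality of Gowers [10] says that $\|M\|\le|G|^{3/2}\Delta^{-1/2}$. Hence $d(M)\ge\Delta^{1/4}$, which is $\Omega(|G|^{1/12})$ for $G=\mathrm{SL}_2(\mathbb F_p)$. Merging any two arguments leaves an equality test, which has dimension at most 3.

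## 4 An Application to Collinear Points

We need an analogue of Example 5 with $K$ arguments in which any two arguments still determine the rest. Collinear points come close, since two of them determine the line. To determine the other points too, we read their positions off a power of the slope.

Fix $K\ge3$ and a prime $p>K$. Let $\mathbb F$ be the field with $p^m$ elements, identified as a vector space with $\mathbb F_p^m$. Let $\pi_s$ denote projection onto the first $s$ coordinates. Put
$$s=\lfloor m/(K2^{K+3})\rfloor,\qquad X=\mathbb F_p^s\times\mathbb F .$$
For $j\in[K]$ and $e\in\mathbb F_p^s$ let $\theta_j(e)=(j,e,0,\dots,0)\in\mathbb F$. These elements are pairwise distinct.

Given $(a,b)\in\mathbb F^2$, split $\pi_{Ks}(a^K)$ into blocks $e_1,\dots,e_K\in\mathbb F_p^s$ and form the word
$$\big((e_j,\ a\theta_j(e_j)+b)\big)_{j\in[K]}\in X^K .$$
Let $S$ be the set of these words, and let $\mathrm{COL}_{K,m}:X^K\to\{-1,+1\}$ be its indicator.

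**Theorem 6.** *Distinct words of $S$ agree in at most one of their $K$ positions. For fixed $K$ and $p$, we have $d(\mathrm{COL}_{K,m})\ge2^{\Omega(m)}$.*

The following lemma lets us treat the $e_j$ as if they were independent of the line. We use it again in Section 6. Its proof, in Appendix A, is the repeated Cauchy–Schwarz argument of Babai, Nisan, and Szegedy [3].

**Lemma 7.** *Let $p$ be prime, $2\le L<p$, and $|\mathbb F|=p^m$. Let $V$ be a finite $\mathbb F_p$-space and $\lambda:V\to\mathbb F$ a linear map. Let $G=G_1\cdots G_L$, where $G_j:V\to[-1,1]$ is constant on the cosets of a subspace $W_j$ with $\dim\lambda(W_j)\ge3m/4$. Then for all $s\le m$ and $e\in\mathbb F_p^s$,*
$$\Big|\,\mathbb E_v\,G(v)\mathbf 1[\pi_s(\lambda(v)^L)=e]-p^{-s}\,\mathbb E_v\,G(v)\Big|\le L\,p^{-m/2^{L+2}}.$$

*Proof of Theorem 6.* Two positions of a word give two points with distinct abscissas on the line $\theta\mapsto a\theta+b$. They determine $(a,b)$ and hence the word. In particular $|S|=p^{2m}$.

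As in the treatment of projective orthogonality in [8], we give the rare positive entries a large weight:
$$M(x):=\frac{|X|^K}{|S|}\mathbf 1[x\in S]-1 .$$
This array has the signs of $\mathrm{COL}_{K,m}$, and $\min|M|\ge1$. For $g_j:X\to[-1,1]$ we have
$$\mathbb E_x\,M(x)\prod_jg_j(x_j)=\mathbb E_{x\in S}\prod_jg_j(x_j)-\prod_j\mathbb Eg_j .$$

For fixed $e=(e_1,\dots,e_K)$ let $G^e(a,b)=\prod_jg_j(e_j,a\theta_j(e_j)+b)$. Its $j$-th factor is constant on the cosets of $W_j=\{(w,-w\theta_j(e_j)):w\in\mathbb F\}$. Apply Lemma 7 with $\lambda(a,b)=a$, $L=K$, and $Ks$ in place of $s$. Summing over $e$ gives
$$\Big|\mathbb E_{x\in S}\prod_jg_j(x_j)-\mathbb E_e\mathbb E_{a,b}\,G^e(a,b)\Big|\le p^{Ks}\cdot Kp^{-m/2^{K+2}}\le Kp^{-Ks}. \tag{3}$$

The second term describes one source sampled with $K$ independent seeds, as in the generator of Nisan and Zuckerman [14]. It equals $\mathbb E_{a,b}\prod_j\bar g_j(a,b)$, where
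$$\bar g_j(a,b)=\mathbb E_{e_j}\,g_j(e_j,a\theta_j(e_j)+b).$$
The values of a random line are uniform and pairwise independent. So $\bar g_j$ has mean $\mathbb Eg_j$ and variance at most $p^{-s}$. Replacing the factors $\bar g_j$ by their means one at a time changes the expectation by at most $Kp^{-s/2}$.

Together with (3), this gives $\mathrm{disc}(M)\le2Kp^{-s/2}$. Theorem 4 now yields $d(M)^{2(K-1)}\ge p^{s/2}/(2K)$. □

## 5 Cover-Free Families and Small Dimension

A family of sets is *$r$-cover-free* if no member is contained in the union of at most $r$ other members. These are the superimposed codes of Kautz and Singleton [12].

**Theorem 8.** *Let $r\ge2$, and let $f$ be the indicator of an $r$-cover-free family of subsets of $[n]$. For every partition $A_1,\dots,A_r$ of $[n]$ there are integer-valued functions $\kappa_j$ with*
$$f(x_1,\dots,x_r)=1\iff\kappa_1(x_1)+\dots+\kappa_r(x_r)=0. \tag{4}$$
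*Consequently $d_r(f)\le3$ and $\mu_2(f)\ge1/3$.*

*Proof.* Call the pairs $(j,Z\cap A_j)$ the *traces* of a set $Z$. Every member $Z$ has a trace that it shares with no other member. Otherwise we could pick, for each $j$, another member agreeing with $Z$ on $A_j$, and these would cover $Z$. Choose one such trace for each member and call it its *key*. The other traces of a member are then not keys of any member.

We first construct vector-valued functions $\kappa_j$. To the pairs $(j,x)$ with $x\subseteq A_j$ that are not keys, assign distinct standard basis vectors $\kappa_j(x)$. If $(j,x)$ is the key of $Z$, put
$$\kappa_j(x)=-\sum_{i\ne j}\kappa_i(Z\cap A_i).$$
Suppose that exactly $t$ traces of an input are keys. Then the coordinates of $\sum_j\kappa_j(x_j)$ add up to $(r-t)-t(r-1)=r(1-t)$, so this vector can vanish only if $t=1$. If $t=1$ and the key belongs to $Z$, it vanishes precisely when the input is $Z$. This proves (4) for vectors. To obtain integers, apply an integer linear form that vanishes on none of the finitely many nonzero sums.

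The array $\frac12-(\sum_j\kappa_j(x_j))^2$ has the signs of $f$, and its $j$-fibers lie in the span of $1,\kappa_j,\kappa_j^2$. Hence $d_r(f)\le3$.

The family is also 2-cover-free, so (4) holds for partitions into two parts. Take orthonormal vectors $\epsilon_i$, indexed by the integers that occur, and put
$$u_x=(\sqrt2\,\epsilon_{\kappa_1(x)},1)/\sqrt3,\qquad v_y=(\sqrt2\,\epsilon_{-\kappa_2(y)},-1)/\sqrt3 .$$
These are unit vectors with $\langle u_x,v_y\rangle=f(x,y)/3$. □

## 6 Lower Bounds on the Size of Probabilistic OBDD's and Threshold Circuits

We can now state the main result.

**Theorem 9.** *For all integers $r\ge2$ and $c\ge1$ there are $\gamma>0$ and a polynomial-time computable family $f_n:\{0,1\}^n\to\{-1,+1\}$ with the following properties for all large $n$.*

a) *$d_r(f_n)\le3$ and $\mu_2(f_n)\ge1/3$.*

b) *For every $k\ge1$, each $k$-POBDD for $f_n$ has width at least $2^{\gamma n/k}$. Each oblivious program for $f_n$ of length at most $cn$ has width at least $2^{\gamma n}$.*

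c) *Suppose a depth-2 circuit for $f_n$ has a threshold gate with unrestricted weights at the top. Suppose each bottom gate is a Boolean function of one linear form with integer weights of absolute value at most $W$, where $W\ge1$. Then there are at least $2^{\gamma n}/W$ bottom gates.*

Part c) covers both kinds of bottom gates in [8], namely threshold gates and symmetric gates. The constant $\gamma$ that our proof gives is very small.

In [8], every order is made hard by auxiliary variables that select a partition. That device gives no control over partitions that separate the selector from the data. We instead let the *locations* of the ones in the input identify the selector. The locations will come from a code.

**Lemma 10 (Zyablov [24]).** *For every $\delta\in(0,1)$ there are $\rho\in(0,1]$ and $q_0$ with the following property. For each fixed prime $q\ge q_0$, all large $T$, and all $m\le\rho T$, one can compute in time polynomial in $T$ a linear map $C:\mathbb F_q^m\to\mathbb F_q^T$ such that $C(h)$ has at most $\delta T$ zero coordinates for every $h\ne0$.*

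The code is a Reed–Solomon code concatenated with a Gilbert–Varshamov code of logarithmic length. It matters below that $\rho$ does not depend on $q$. We also use the fact that finite fields of fixed characteristic can be constructed in deterministic polynomial time [17].

The next lemma provides embeddings that are nearly disjoint from one another and yet fit into any given large sets of variables.

**Lemma 11.** *Let $K\ge2$ and $\alpha,\delta\in(0,1)$. There is an integer $\nu$ such that for all large $t$ and $n=\nu t$ there is a family $\Phi$ of injections $[K]\times[t]\to[n]$ with the following properties.*

a) *The images of distinct members share at most $\delta t$ points.*

b) *For all disjoint $A_1,\dots,A_K\subseteq[n]$ of size at least $\alpha n$, some $\varphi\in\Phi$ maps $\{j\}\times[t]$ into $A_j$ for every $j$.*

c) *Given $Z\subseteq[n]$ with $|Z|>\delta t$, one can find in polynomial time the member whose image contains $Z$, or determine that there is none.*

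*Proof.* Put
$$T=\lceil2/\alpha\rceil t,\qquad \delta'=\min\{\delta/\lceil2/\alpha\rceil,\ \alpha^2/(8K)\}.$$
Take $\rho$ and $q_0$ from Lemma 10 for $\delta'$, and let $L=\lceil8/\rho\rceil$. Fix a prime $q>\max\{L,q_0\}$ with
$$q^{\rho/2^{L+2}}>(K+1)^2. \tag{5}$$
Let $m'=\lfloor\rho T\rfloor$, and let $C=(C_1,\dots,C_T)$ be the code of dimension $m'$. We may assume that no coordinate form $C_i$ is zero, since replacing it by a nonzero form creates no new zeros. We regard the message space as the field with $q^{m'}$ elements, and we identify $[n]$ with $[T]\times\mathbb F_q$.

A *coloring* is a map $[T]\to\{0,\dots,K\}$. It is *rich* if each of the colors $1,\dots,K$ occurs at least $t$ times. Let $s'$ be minimal with $q^{s'}\ge(K+1)^T$. By (5), $s'\le m'$ for large $t$. Encode colorings injectively in $\mathbb F_q^{s'}$ by a change of number base. Whenever $\pi_{s'}(h^L)$ encodes a rich coloring, define
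$$\varphi_h(j,l)=(i,C_i(h)),\quad\text{where $i$ is the $l$-th index of color $j$.}$$
Let $\Phi$ consist of these maps.

The image of $\varphi_h$ lies in the graph $\{(i,C_i(h)):i\in[T]\}$. Two such graphs share at most $\delta'T\le\delta t$ points, which proves a). For c), solve the linear system $C_i(h)=y$, $(i,y)\in Z$. It has at most one solution $h$, and we check whether $\varphi_h$ is defined and its image contains $Z$.

For b), let $\chi_h$ be the coloring that gives $i$ the color $j$ if $(i,C_i(h))\in A_j$, and the color 0 if there is no such $j$. It suffices to find an $h$ such that $\chi_h$ is rich and is encoded by $\pi_{s'}(h^L)$.

Choose $h$ at random, and let $N_j$ count the indices of color $j$ in $\chi_h$. Then $\mathbb EN_j=|A_j|/q\ge\alpha T$. The values $C_i(h)$ and $C_{i'}(h)$ are independent unless the two forms are proportional. A class of proportional forms has at most $\delta'T$ members, because some nonzero message is annihilated by all of them. Hence $N_j$ has variance at most $\delta'T^2$, and Chebyshev's inequality gives
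$$\Pr[N_j<\alpha T/2]\le4\delta'/\alpha^2\le1/(2K).$$
Since $\alpha T/2\ge t$, the coloring $\chi_h$ is rich with probability at least $1/2$. So there is a rich coloring $\chi$ with $\Pr[\chi_h=\chi]\ge\frac12(K+1)^{-T}$.

Split $[T]$ into $L$ parts of size at most $\lceil T/L\rceil\le m'/4$. This writes $\mathbf 1[\chi_h=\chi]$ as a product of $L$ functions, each depending on at most $m'/4$ linear forms in $h$. Lemma 7 therefore applies, with $\lambda$ the identity. As $q^{s'}\le q(K+1)^T$, we obtain
$$\Pr\big[\chi_h=\chi\text{ and }\pi_{s'}(h^L)\text{ encodes }\chi\big]\ \ge\ \frac{1}{2q(K+1)^{2T}}-Lq^{-m'/2^{L+2}}.$$
By (5) this is positive for large $t$. □

Two further lemmas connect arrays with programs. Given disjoint sets $A_1,\dots,A_K$ of variables, delete all other variables from the label sequence of a program. A *run* of $A_j$ is a maximal interval of the remaining sequence whose labels lie in $A_j$.

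**Lemma 12.** *If an oblivious program of width $w$ computes $f$, and each $A_j$ has at most $b$ runs, then $d(f[A_1,\dots,A_K])\le w^{2b}+1$.*

*Proof.* The acceptance probability is an entry of the product of the transition matrices. Fix $j$, and multiply the matrices from the first to the last layer of each run of $A_j$. This gives at most $b$ matrices that depend only on $x_j$, each with at most $w^2$ entries. No other factor depends on $x_j$. Thus every $j$-fiber is a linear combination of the at most $w^{2b}$ products of one entry from each matrix. Subtracting $1/2$ adds at most one dimension. □

The other lemma is a form of the meander argument of Alon and Maass [2]. Appendix B contains a proof.

**Lemma 13.** *For all $K,c$ there is $\alpha\in(0,1/(2K)]$ such that, for large $n$, every label sequence of length at most $cn$ admits disjoint sets $A_1,\dots,A_K$ of size at least $\alpha n$ with at most $2c$ runs each.*

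*Proof of Theorem 9.* Let $K=r+1$, and take $\alpha$ from Lemma 13. Fix a prime $p>K$ that is large enough for Lemma 10 with parameter $1/(2r)$. Let $X$ and $S$ be as in Section 4.

Encode $X=\mathbb F_p^{s+m}$ by the code of that lemma, with length $\tau$ a constant multiple of $m$. Put $t=p\tau$, and let $I(x)\subseteq[\tau]\times\mathbb F_p=[t]$ be the graph of the codeword of $x$. Then
$$|I(x)|=\tau,\qquad|I(x)\cap I(x')|\le\tau/(2r)\quad(x\ne x'). \tag{6}$$
Take $\Phi$ from Lemma 11 with $\delta=1/(2rp)$, so that $\delta t=\tau/(2r)$. The number $n$ of variables is a constant multiple of $m$. For $\varphi\in\Phi$ and $x\in X^K$ put
$$Z(\varphi,x)=\bigcup_{j=1}^K\varphi\big(\{j\}\times I(x_j)\big).$$
This set has $K\tau>\delta t$ elements. It therefore determines $\varphi$, and then $x$. We define $f_n$ as the indicator of
$$\mathcal F=\{Z(\varphi,x):\varphi\in\Phi,\ x\in S\}.$$

To evaluate $f_n(Z)$, check that $|Z|=K\tau$ and find $\varphi$ by Lemma 11 c). Recover the $x_j$ from $\varphi^{-1}(Z)$ by linear algebra, and test $x\in S$ by interpolating the line. Reject if any step fails. This takes polynomial time.

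For part a), we show that $\mathcal F$ is $r$-cover-free. Consider a member $Z(\varphi,x)$ and at most $r$ others. By Theorem 6, each of the others that uses the same $\varphi$ has a word that agrees with $x$ in at most one position. Since $K>r$, there is a position $j$ at which all these words differ from $x$. Now every one of the other members contains at most $\tau/(2r)$ of the $\tau$ points of $\varphi(\{j\}\times I(x_j))$. This follows from (6) if it uses $\varphi$, and from Lemma 11 a) if it does not. So $Z(\varphi,x)$ is not covered, and Theorem 8 applies.

For the lower bounds, let $A_1,\dots,A_K$ be any disjoint sets of size at least $\alpha n$, and take $\varphi$ from Lemma 11 b). The set $\varphi(\{j\}\times I(x_j))$ is an assignment to $A_j$, and $f_n(Z(\varphi,x))=\mathrm{COL}_{K,m}(x)$ for all $x\in X^K$. Thus $\mathrm{COL}_{K,m}$ is a subarray of $f_n[A_1,\dots,A_K]$. By Theorem 6,
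$$d(f_n[A_1,\dots,A_K])\ge2^{\Omega(n)}, \tag{7}$$
with a constant that depends only on $r$ and $c$.

For a $k$-POBDD, choose the $A_j$ as disjoint intervals of its variable order. Each has at most $k$ runs. For a program of length at most $cn$, choose them by Lemma 13. In both cases Lemma 12 and (7) give part b).

For part c), we argue as in [8]. Shift the top threshold so that it is never attained. Let $F$ be the weighted sum of the $\sigma$ bottom gates minus this threshold. Every $j$-fiber of a bottom gate is a function of the contribution of $A_j$ to its linear form, and this contribution takes at most $nW+1$ values. Hence $\mathrm{rank}_j(F)\le\sigma(nW+1)+1$, and (7) gives the claim.

So far $n$ ranges over the large multiples of a constant. For general $n$, carry out the construction with $2c$ in place of $c$ for the largest admissible $n_0\le n$, and regard $\mathcal F$ as a family of subsets of $[n]$. It remains cover-free, and setting the extra variables to 0 transfers the lower bounds. □

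## 7 The Size of the Gap

Arrangements do give an upper bound on POBDD size, but only an exponential one.

**Theorem 14.** *Let $n$ be large, let $r\ge2$ divide $n$, and let $6n\le D\le2^{n/r}$.*

a) *Every $f$ with $d_r(f)\le D$ has $\mathrm{size}(f)=O\big(n\,D^{(r-1)/2}\,2^{n/(2r)}\big)$.*

b) *Some $f$ with $d_r(f)\le D$ has $\mathrm{size}(f)=\Omega\big(n^{-1/2}D^{1/2}\,2^{n/(2r)}\big)$.*

*The implied constants are absolute.*

For $r=2$ the two bounds differ by a factor $O(n^{3/2})$ throughout the range of $D$. Part b) also shows that dimension $6n$ does not imply polynomial size for any number $r=o(n/\log n)$ of parts.

The upper bound uses a lemma that combines constructions of Nisan [13] and Turakainen [19]. Appendix B contains a proof.

**Lemma 15.** *Let $F:\{0,1\}^n\to\mathbb R\setminus\{0\}$ have rank at most $w$ under every partition into a prefix and a suffix. Then $\mathrm{sign}\,F$ has a POBDD of width at most $2w+1$.*

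*Proof of Theorem 14.* Put $b=n/r$. For a), split the variables into $r$ consecutive blocks of length $b$, and let $F$ attain the minimal dimension for this partition. Cut after $i$ variables of block $j$. Since $F$ lies in the tensor product of the spans of its fibers, the functions of the prefix span at most $D^{j-1}2^i$ dimensions. Likewise, the functions of the suffix span at most $D^{r-j}2^{b-i}$ dimensions. The rank at the cut is at most the geometric mean of these numbers, which is $D^{(r-1)/2}2^{b/2}$. Now apply Lemma 15.

For b), put each point of $\{0,1\}^n$ into a set $R$ independently with probability $D2^{b-n}/20$. A subcube with $b$ fixed variables contains $D/20$ points of $R$ in expectation. By the Chernoff bound, it contains $D/3$ or more with probability at most $2^{-D/3}\le4^{-n}$. There are at most $3^n$ subcubes. So we can fix $R$ with $|R|\ge D2^b/40$ and with fewer than $D/3$ points in each such subcube.

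Let $f$ be the indicator of any $R'\subseteq R$. In every partition into $r$ parts, some part, say $A_1$, has at least $b$ variables. Put $y(z)=\sum_{i\notin A_1}2^iz_i$ and
$$F(z)=\tfrac12-\prod_{z'}\big(y(z)-y(z')\big)^2,$$
where $z'$ ranges over the points of $R'$ that agree with $z$ on $A_1$. Then $\mathrm{sign}\,F=f$.

The function $F$ is a polynomial of degree at most $2D/3$ in $y$, with coefficients that depend only on $x_1$. Its 1-fibers lie in the span of these coefficients. For $j>1$, its $j$-fibers are polynomials of degree at most $2D/3$ in $\sum_{i\in A_j}2^iz_i$. Hence $d_r(f)\le D$. There are $2^{|R|}$ such functions, and Lemma 3 finishes the proof. □

It remains to see what happens in dimension 2.

**Theorem 16.**

a) *If $d_2(f)\le2$ and $\mu_2(f)\ge\mu$, then $f$ has a deterministic OBDD of width $2^{O(1/\mu)}$ in every order.*

b) *Some $f$ with $d_2(f)\le2$ has $\mathrm{size}(f)=\Omega((4/3)^{n/4}/n)$.*

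Thus the number 3 in Theorem 9 is optimal. Without the margin condition, hard functions exist already in dimension 2, but we do not know an explicit one.

*Proof.* For a), fix a cut and a 2-dimensional arrangement for it. After a perturbation and scaling by possibly negative numbers, we have $u_x=(1,a_x)$ and $v_y=(-b_y,1)$. So, up to negating rows and columns, the matrix is $\mathrm{sign}(a_x-b_y)$. Negations do not affect the margin.

If the original matrix has $N$ distinct rows, the new one has at least $N/2$, and their sets of positive entries form a chain. It therefore contains a greater-than matrix of order at least $N/2-1$. The greater-than matrix of order $l$ has maximal margin $O(1/\log l)$ [9]. Hence $N=2^{O(1/\mu)}$, and $N$ is the width of the optimal OBDD at this cut.

For b), we break the ties of a threshold function, a classical device in threshold logic [18]. Choose weights $\omega_i$ independently and uniformly from $[W]$, where $W=\lceil2\cdot3^{n/2}\rceil$, and put $\omega(z)=\sum_i\omega_iz_i$. Call $z$ *bad* if there are disjoint nonempty sets $I,J$ such that flipping the bits in $I$ preserves $\omega(z)$, and so does flipping the bits in $J$. A fixed $z$ is bad with probability at most $3^n/W^2\le1/4$. So for some weights and some $\theta$, the level $\omega(z)=\theta$ contains a set $R$ of at least $2^{n-1}/(nW+1)$ points that are not bad.

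For $R'\subseteq R$, let $f(z)=1$ iff $\omega(z)>\theta$ or $z\in R'$. Suppose that under some partition $f(x,y)=f(x',y')=1$ and $f(x,y')=f(x',y)=-1$. Since
$$\omega(x,y)+\omega(x',y')=\omega(x,y')+\omega(x',y),$$
all four points have weight $\theta$. Then $(x,y)$ lies in $R'$ and is bad, a contradiction.

So the sets of positive entries of the rows form a chain. The matrix then has the form $\mathrm{sign}(a_x-b_y)$, and $d_2(f)\le2$. Finally, apply Lemma 3 with $|R|=\Omega((4/3)^{n/2}/n)$. □

We note that the arrays in this paper describe number-in-hand communication. The unbounded-error number-on-the-forehead model of Hansen and Podolskii [5] is stronger, and our bounds do not apply to it. For group products in both settings with bounded error, see Viola [20].

## References

[1] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *Proceedings of the 26th FOCS*, 1985.

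[2] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37, 1988.

[3] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45, 1992.

[4] A. Chattopadhyay and N. S. Mande. Weights at the bottom matter when the top is heavy. ECCC TR17-083.

[5] K. A. Hansen and V. V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. ECCC TR13-021.

[6] J. Draisma, E. Kushilevitz, and E. Weinreb. Partition arguments in multiparty communication complexity. arXiv:0909.5684.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[8] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Proceedings of FSTTCS*, 2001.

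[9] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

[10] W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17, 2008.

[11] W. T. Gowers and E. Viola. Mixing in non-quasirandom groups. ECCC TR21-017.

[12] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

[13] N. Nisan. Lower bounds for non-commutative computation. In *Proceedings of the 23rd STOC*, 1991.

[14] N. Nisan and D. Zuckerman. Randomness is linear in space. *Journal of Computer and System Sciences*, 52, 1996.

[15] R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33, 1986.

[16] A. A. Razborov and A. A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 39, 2010.

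[17] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[18] A. D. Taylor and W. S. Zwicker. *Simple Games.* Princeton University Press, 1999.

[19] P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21, 1969.

[20] E. Viola. Non-abelian combinatorics and communication complexity. *SIGACT News*, 50, 2019.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[22] I. Wegener. *Branching Programs and Binary Decision Diagrams.* SIAM, 2000.

[23] D. P. Woodruff and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In *Proceedings of ICALP*, 2019. Extended version with E. Du and M. Mitzenmacher, arXiv:1905.07135.

[24] V. V. Zyablov. An estimate of the complexity of constructing binary linear cascade codes. *Problems of Information Transmission*, 7, 1971.

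## A Proof of Lemma 7

Expand $\mathbf 1[\pi_s(\cdot)=e]$ in the $p^s$ characters of $\mathbb F_p^s$. The trivial character contributes $p^{-s}\mathbb EG$, and every coefficient has modulus $p^{-s}$. So it suffices to show, for each nontrivial additive character $\psi$ of $\mathbb F$, that
$$\big|\mathbb E_v\,\psi(\lambda(v)^L)G(v)\big|^{2^L}\le Lp^{-m/4}. \tag{8}$$

Write $\Delta_wP(v)=P(v+w)\overline{P(v)}$. Let $P,G_1,\dots,G_L$ be complex functions of modulus at most 1, with $G_j$ constant on the cosets of $W_j$. We claim that
$$|\mathbb E\,PG_1\cdots G_L|^{2^L}\le\mathbb E_{w_1\in W_1,\dots,w_L\in W_L}\mathbb E_v\,\Delta_{w_1}\cdots\Delta_{w_L}P(v). \tag{9}$$
Put $Q=PG_1\cdots G_{L-1}$. Averaging over the cosets of $W_L$ and applying Cauchy–Schwarz gives
$$|\mathbb E\,QG_L|^2\le\mathbb E_v\big|\mathbb E_{w\in W_L}Q(v+w)\big|^2=\mathbb E_{w\in W_L}\mathbb E_v\,\Delta_wP(v)\prod_{j<L}\Delta_wG_j(v).$$
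For $L=1$ this is (9). For $L>1$, raise both sides to the power $2^{L-1}$ and use Jensen's inequality. Each $\Delta_wG_j$ is still constant on the cosets of $W_j$, so the induction hypothesis applies for every $w$. This proves (9).

For $P(v)=\psi(\lambda(v)^L)$, the right side of (9) equals $\mathbb E\,\psi(L!\,y_1\cdots y_L)$, where the $y_j$ are independent and uniform in $\lambda(W_j)$. The coefficient $\beta=L!\,y_3\cdots y_L$ vanishes with probability at most $(L-2)p^{-3m/4}$, since $L<p$.

If $\beta\ne0$, the matrix $(\psi(\beta yy'))_{y,y'\in\mathbb F}$ has orthogonal rows of length $p^{m/2}$. Its average over $\lambda(W_1)\times\lambda(W_2)$ then has modulus at most
$$\frac{p^{m/2}}{\sqrt{|\lambda(W_1)||\lambda(W_2)|}}\le p^{-m/4}.$$
Adding the two contributions proves (8). □

## B Proofs of Lemmas 13 and 15

*Proof of Lemma 13.* Let $\ell=16c^2K$ and $\alpha=2^{-\ell-3}$. Cut the sequence into $\ell$ segments of length at most $2cn/\ell=n/(8cK)$. The *type* of a variable is the set of segments in which it occurs. Start with the pool of variables that occur at most $2c$ times. It has at least $n/2$ elements.

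In round $j=1,\dots,K$, let $A_j$ consist of $\lceil\alpha n\rceil$ variables of the pool that have the same type. Then remove from the pool both $A_j$ and all variables that occur in a segment of this type. A round removes at most $n/(4K)+\lceil\alpha n\rceil$ variables, so the pool always retains at least $n/8$. As there are at most $2^\ell$ types, every round can be carried out.

No segment meets two of the sets $A_j$, and each $A_j$ meets at most $2c$ segments. Hence each has at most $2c$ runs. □

*Proof of Lemma 15.* Let $U_i$ be the span of the subfunctions of $F$ obtained by fixing the first $i$ variables. Then $\dim U_i\le w$, and $U_0$ and $U_n$ have dimension 1. Substituting a value for $z_i$ maps $U_{i-1}$ linearly into $U_i$. In suitable bases, therefore,
$$F(z)=B_1(z_1)\cdots B_n(z_n)$$
for matrices with at most $w$ rows and columns. Multiply all these matrices by one positive number so that their absolute row sums are at most 1.

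Each inner layer of the program has nodes $(l,+)$ and $(l,-)$ for every basis index $l$, and one idle node. The source is $(1,+)$, and the sinks are the nodes $(1,\pm)$ of the last layer. On reading $z_i$ at the node $(l,\sigma)$, the program moves to
$$\big(l',\ \sigma\cdot\mathrm{sign}\,B_i(z_i)_{l,l'}\big)\quad\text{with probability }|B_i(z_i)_{l,l'}|.$$
With the remaining probability it moves to the idle node, and idle nodes lead to idle nodes. In the last step, the probability of being or becoming idle is divided equally between the two sinks.

By induction on $i$, the probability of $(l,+)$ minus that of $(l,-)$ in layer $i$ is the $l$-th entry of $B_1(z_1)\cdots B_i(z_i)$. At the sinks this difference is a positive multiple of $F(z)$. □
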